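\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\begin{document}

\title{Exact Bisection of Random Geometric Graphs of Large Constant Degree in Almost Linear Time, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum bisection is NP-hard even on unit disk graphs. We study it on random geometric graphs in a cube of any fixed dimension $d\ge2$, at constant mean degree $\alpha$. We prove that above a finite threshold $\alpha_f(d)$, an exactly optimal bisection can be found with high probability in time $n^{1+o(1)}$. The algorithm is given only the graph, and not the positions of the vertices, the dimension or the mean degree. In the same regime the problem is replica symmetric: the optimal bisections form a single cluster, and on the giant component they are the minimum cuts across one thin slab. In the plane, the condition on $\alpha$ is that the giant component hold a fraction greater than $\pi/(2\pi-2)\approx0.733$ of the vertices. The mechanism is that the small components give the balance constraint some slack, and translation invariance keeps the optimum away from the places where the constraint binds.
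\end{abstract}

\section{Introduction}

A bisection of a graph divides its $n$ vertices into two parts of size $n/2$. The \emph{bisection width} $w$ is the least possible number of edges between the parts. Random geometric graphs have been a standard test for bisection heuristics since the work of Johnson et al.~\cite{JAMS}. Geometry alone does not make the problem easy: it is NP-hard on unit disk graphs~\cite{DM}.

In physical terms, an optimal bisection is a ground state of a ferromagnet at zero magnetization. Without this constraint, ground states are minimum cuts and can be found by maximum flow. Percus, Istrate, Gon\c{c}alves, Sumi and Boettcher~\cite{PIGSB} asked how much the constraint matters on typical instances. For Erd\H{o}s--R\'enyi graphs just above the point where $w$ becomes positive, they used the isolated vertices, or \emph{monomers}, to absorb imbalance. They argued that the optimal bisections form a single cluster, which they call replica symmetry, and suggested that an exact optimum might be computable in polynomial time. They closed by turning to the geometric ensemble ${\cal G}_{nr}$, where their expander argument is unavailable, and proposed looking for fast approximation algorithms there.

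The published results on ${\cal G}_{nr}$ that we know of are approximate in nature. Penrose~\cite{Pen00,Pen} determined the order of $w$. For mean degree much larger than $\log n$, D\'iaz et al.~\cite{DPPS} gave constant-factor approximations in the plane, and M\"uller and Penrose~\cite{MP} found the leading term of $w$. Related shape theorems hold for lattice percolation~\cite{BLPR,Gold}. The exact algorithm for grids without holes~\cite{PS} relies on planar duality, which makes a cut a union of curves. In dimension three and above, the cut is a surface.

In this paper we find exact optima in every dimension. Fix $d\ge2$ and $\alpha>0$. Place an even number $n$ of independent uniform points in $\Lambda=[0,L]^d$, and form a graph $G$ by joining points at distance at most $1$. Choose $L$ so that the density $\lambda=n/L^d$, times the volume of the unit ball, is $\alpha$. This is ${\cal G}_{nr}$ with $r=1/L$. When $\alpha$ exceeds the percolation threshold $\alpha_p$, the largest component $H$ contains a fraction $\theta(\alpha)+o(1)$ of the vertices. The percolation probability $\theta$ is nondecreasing, is at most $1-e^{-\alpha}$, and tends to $1$ as $\alpha\to\infty$~\cite{Pen}.

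Our threshold comes from the isoperimetric problem in the cube. Let $\Per$ denote perimeter relative to the open cube. Call a set \emph{flat} if, up to null sets, it or its complement has the form $\{x_i<a\}$. Let $v_d$ be the infimum of those $v\le1/2$ with the following property:
\begin{equation}\label{eq:iso}
\text{every } E\subset(0,1)^d \text{ with } v\le|E|\le1-v \text{ and } \Per(E)\le1 \text{ is flat.}
\end{equation}
Reflection in the faces turns this into a question about the cubic torus. There the minimizers are discs, their complements and bands when $d=2$~\cite{HHM}. In every dimension, bands are the only minimizers at volumes close enough to one half~\cite[Section 5]{AFM}. Hence $v_2=1/\pi$, and $v_d<1/2$ for all $d$. Define
\[
\alpha_f=\inf\Bigl\{\alpha>\alpha_p:\ \theta(\alpha)>\frac1{2-2v_d}\Bigr\}<\infty .
\]
We write a.a.s.\ for ``with probability tending to $1$ as $n\to\infty$.''

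\begin{theorem}\label{thm:alg}
There is a deterministic algorithm, whose only input is a graph, with the following property. For every fixed $d\ge2$ and $\alpha>\alpha_f$, it a.a.s.\ returns a minimum bisection of $G$ in time $n^{1+o(1)}$.
\end{theorem}

\begin{theorem}\label{thm:rs}
Fix $d\ge2$, $\alpha>\alpha_f$ and $\epsilon>0$. The following hold a.a.s.
\begin{enumerate}
\item[(i)] There is a slab of thickness at most $\epsilon L$, parallel to a face of $\Lambda$, such that the restrictions to $H$ of the optimal bisections are exactly the minimum cuts of $H$ separating the two sides of the slab.
\item[(ii)] Any two optimal bisections are joined by a chain of optimal bisections in which consecutive members differ, up to exchanging the parts, in at most $\epsilon n$ vertices.
\end{enumerate}
\end{theorem}

Part (ii) is replica symmetry in the sense of~\cite{PIGSB}. If some imbalance is allowed, the method works throughout the supercritical phase. Call $S\subseteq H$ \emph{$v$-balanced} if $v|H|\le|S|\le(1-v)|H|$.

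\begin{theorem}\label{thm:bal}
Fix $d\ge2$, $\alpha>\alpha_p$ and $v_d<v<1/2$. Given $G$ and $v$, a minimum $v$-balanced cut of $H$ can a.a.s.\ be found in time $n^{1+o(1)}$.
\end{theorem}

In the plane this includes the classical case $v=1/3$.

The proof runs as follows. Since $\theta<1$, a bisection need not split $H$ evenly, so a flat interface can sit anywhere in a window of positive width. The balance constraint is felt only at the ends of this window. The costs of different positions are exchangeable, so the best position is unlikely to be at an end. What remains is a minimum cut problem.

Several ingredients are borrowed. Running a flow between contracted vertex sets goes back to Bui et al.~\cite{BCLS}, who used it to recover planted bisections, and it also underlies~\cite{FM,AL}. The use of monomers follows~\cite{PIGSB}. Section~\ref{sec:width} adapts standard methods for flow constants, Wulff shapes and isoperimetry in percolation~\cite{Kesten,Cerf,Pete}; see~\cite{KMM} for isoperimetry in ${\cal G}_{nr}$. These methods locate the optimum up to $o(n)$ vertices. Our contribution is the passage from there to the exact optimum.

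Section~\ref{sec:width} shows that optimal cuts are nearly flat. Section~\ref{sec:cluster} identifies them exactly and proves Theorem~\ref{thm:rs}. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:disc} discusses what is left open.

\section{Bisection Width}\label{sec:width}

Assume throughout that $\alpha>\alpha_p$. For $S\subseteq H$, let $\partial S$ be the set of edges between $S$ and $H\setminus S$, and let $\vol S$ be the sum of the degrees in $S$. Diameters are measured in the maximum norm. Constants $c,C>0$ may depend on $d$, $\alpha$ and the balance parameter $v$, and may change from line to line.

\subsection{Reduction to the giant component}

The \emph{Poisson model} is the same graph built on a Poisson process of intensity $\lambda$. We use the following facts.

\begin{itemize}
\item Suppose $g(s)\le s/2$ and $g(s)/\log s\to\infty$. For large $s$, with probability at least $1-e^{-cg(s)}$, the Poisson graph in a cube of side $s$ has exactly one component of diameter greater than $g(s)$, and this component crosses the cube. This is the Penrose--Pisztora estimate~\cite{PP},~\cite[Proposition 10.13]{Pen}.

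\item We have $|H|/n\to\theta$ in probability, and counts of local configurations obey the law of large numbers~\cite{Pen}. In particular there are a.a.s.\ at least $cn$ monomers.

\item Our model is the Poisson model conditioned on having $n$ points. So an event of Poisson probability $o(n^{-1/2})$ has probability $o(1)$ for $G$.

\item Suppose an event depends only on the points outside a region of volume $\kappa L^d$. Then its probability for $G$ is at most $C\kappa^{-1/2}$ times its Poisson probability. Indeed, the likelihood ratio of a configuration of $j$ points is $\PP(\mathrm{Po}(\kappa n)=n-j)/\PP(\mathrm{Po}(n)=n)$. We call this the \emph{density bound}.
\end{itemize}

For a fixed box $R\subseteq[0,1]^d$, the number of vertices of $LR$ in components of size greater than $k$ is $(\theta_k|R|+o(1))n$, where $\theta_k\downarrow\theta$. The same holds for the complement of $R$. Since $|H|/n\to\theta$, it follows that
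\begin{equation}\label{eq:equi}
|H\cap LR|/n\to\theta|R|\quad\text{in probability.}
\end{equation}

Next we fix a block structure. Set $M=\lceil10\log n\rceil$ and $t=M^4$. Divide $\Lambda$ into equal cubes, called \emph{blocks}, of side $b\in[b_0,2b_0]$, where $b_0$ is a large constant. Two blocks are adjacent if they touch, even at a corner. For each block $z$, choose a cube $B(z)\subseteq\Lambda$ of $5^d$ blocks that contains all blocks within two steps of $z$. Call $z$ \emph{good} if
\begin{itemize}
\item the graph induced on $B(z)$ has exactly one component of diameter greater than $b/2$, and
\item the graph induced on each block adjacent to $z$ has a component of diameter greater than $b/2$.
\end{itemize}

\begin{lemma}\label{lem:good}
If $b_0$ is large enough, the following hold a.a.s.
\begin{enumerate}
\item[(G1)] In every connected set of at least $M$ blocks, at least half the blocks are good.
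\item[(G2)] In every axis-parallel cube of side $t$, the sum of $(1+\deg u)^2$ over the vertices $u$ is at most $Ct^d$.
\item[(G3)] Every component other than $H$ has diameter at most $t$. Any two vertices of $H$ within distance $t$ are joined by a path of diameter at most $10t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each property fails with Poisson probability $o(n^{-1/2})$.

By the Penrose--Pisztora estimate, a block is bad with probability at most $q$, where $q\to0$ as $b_0\to\infty$. Blocks whose indices agree modulo $9$ are independent. So a given set of $a$ blocks is more than half bad with probability at most $2^aq^{a/(2\cdot9^d)}$. There are at most $Cn(3^de)^a$ connected sets of $a$ blocks. For small $q$ the product is at most $Cne^{-a}$, and summing over $a\ge M$ gives (G1).

The sum in (G2) is at most $C\sum Y^3$, where $Y$ runs over the numbers of points in $O(t^d)$ unit lattice cubes. With probability $1-o(n^{-1})$, no unit cube has more than $M$ points. Apply Hoeffding's inequality to the independent variables $\min(Y,M)^3$. The failure probability is at most $\exp(-ct^d/M^6)\le e^{-cM^2}$ for each of $O(n)$ positions.

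For (G3), apply the Penrose--Pisztora estimate to $\Lambda$ with $g=t$. By (G2), the crossing component is the largest one. Apply the estimate also to $O(n)$ subcubes of side $10t$, chosen so that the $4t$-neighborhood in $\Lambda$ of every point lies in one of them. Two vertices of $H$ within distance $t$ then lie in components of diameter greater than $t$ of a common subcube, and these components coincide.
\end{proof}

Deterministic statements below are made for large $n$, on the event that (G1)--(G3) hold, $|H|\ge\theta n/2$, and there are at least $cn$ monomers.

A bisection restricts to a set $S\subseteq H$ with $|S|\le n/2$ and $|H\setminus S|\le n/2$. Conversely, any such $S$ extends to a bisection with no further cut edges. Insert the other components in decreasing order of size, each into the part with more room. Until the monomers are reached, that part has room for at least $cn/2$ vertices, while a component has at most $Ct^d$. The monomers then fill both parts exactly.

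Bisection is therefore the problem of minimizing $|\partial S|$ over $v_n$-balanced sets, where
\[
v_n=1-\frac{n}{2|H|}\ \longrightarrow\ v=1-\frac1{2\theta}.
\]
Here $v<1/2$ because $\theta<1$, and $v>v_d$ when $\alpha>\alpha_f$.

To treat all three theorems together, from now on let $v_n$ be any sequence converging in probability to some $v\in(v_d,1/2)$. Call a set \emph{feasible} if it is $v_n$-balanced. Let $w$ be the minimum of $|\partial S|$ over feasible sets, and call the minimizers \emph{optimal}.

\subsection{Coarse-graining}

We replace a set of vertices by a region of comparable boundary. Write $\Per(E;R)$ for the area of the boundary of $E$ inside an open set $R\subseteq\Lambda$. A \emph{cut endpoint} of $S$ is an endpoint of an edge of $\partial S$.

\begin{lemma}\label{lem:coarse}
For every $S\subseteq H$ there is a union of blocks $E=E(S)$ such that:
\begin{enumerate}
\item[(a)] every vertex of $S\triangle(H\cap E)$ is within distance $Ct$ of a cut endpoint;
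\item[(b)] for every open $R$, $\Per(E;R)$ is at most $C$ times the number of cut endpoints within distance $t$ of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a set of blocks \emph{large} if it has more than $M^3$ members. Let $A$ be the set of blocks containing a vertex of $S$. To each large component $A'$ of $A$, add those components of the complement of $A'$ that are not large. Let $E$ be the union of the resulting sets.

If $u\in S\setminus E$, the component of $u$ in the graph induced on $S$ has diameter at most $CM^3$. It is not all of $H$, so it contains a cut endpoint. If $u\in(H\cap E)\setminus S$, then $u$ is within distance $CM^3\le t$ of $S$, and the path given by (G3) contains a cut endpoint. This proves (a).

For a large component $A'$ of $A$ and a large component $U$ of the complement of $A'$, let $\Gamma(A',U)$ be the set of blocks of $A'$ adjacent to $U$. Every boundary face of $E$ inside $\Lambda$ belongs to a block of such a set. The isoperimetric inequality in the cube, applied to $U$, gives $|\Gamma(A',U)|\ge cM^{3/2}\ge M$.

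Each $\Gamma(A',U)$ is connected, by an argument of Tim\'ar~\cite{Timar}. Suppose it splits into nonempty parts $\Gamma_1,\Gamma_2$ with no adjacency between them. Every triangle of the block graph contains an even number of edges between $\Gamma_1$ and $U$. Triangles generate the cycle space, so the same is true of every cycle. But $U$ and its complement are both connected. Hence some cycle enters $U$ once, from $\Gamma_1$, and leaves it once, to $\Gamma_2$. This is a contradiction.

Let $\Gamma$ be the union of all the sets $\Gamma(A',U)$, and let $z\in\Gamma$ be good. Then $z$ contains a vertex $u\in S$, and some adjacent block $z'$ contains no vertex of $S$. As $u\in H$, the component of $u$ in $B(z)$ has diameter greater than $b/2$. By goodness it meets $z'$. So $B(z)$ contains a cut endpoint.

Finally, keep only the blocks of $\Gamma$ within $M$ steps of a block that touches $R$. Each component of this set that touches $R$ has at least $M$ blocks. By (G1), at least half of them are good, and so lie within distance $C$ of a cut endpoint. This proves (b).
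\end{proof}

Divide $\Lambda$ also into equal cubes, called \emph{tiles}, of side between $t/2$ and $t$.

\begin{lemma}\label{lem:isop}
If $S\subseteq H$ and $m=\min(\vol S,\vol(H\setminus S))\ge\sqrt L$, then $|\partial S|\ge c\,m^{1-1/d}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coarse}(b), the smaller of $E(S)$ and its complement has volume at most $C|\partial S|^{d/(d-1)}$. At most $C|\partial S|$ tiles meet the boundary of $E(S)$ inside $\Lambda$ or lie within distance $Ct$ of a cut endpoint. By Lemma~\ref{lem:coarse}(a) and (G2),
\[
m\le C|\partial S|^{d/(d-1)}+Ct^d|\partial S| .
\]
Since $m^{1/d}\ge t^d$ for large $n$, the claim follows.
\end{proof}

\subsection{Optimal cuts are nearly flat}

For fixed $0<a<a'<1$, define the \emph{slab}
\[
J=J_i(a,a')=\{x\in\Lambda: aL<x_i\le a'L\}.
\]
A \emph{cut across} $J$ is a set $S$ with
\[
H\cap\{x_i\le aL\}\subseteq S\subseteq H\cap\{x_i\le a'L\}.
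\]
By~\eqref{eq:equi}, if $v<a<a'<1-v$ then a.a.s.\ every cut across $J$ is feasible.

Let $\phi(J)$ be the least number of edges of $G$ whose removal leaves no path from $\{x_i\le aL\}$ to $\{x_i>a'L\}$. It depends only on the points within distance $1$ of $J$, and it cannot decrease when a point is added. By (G3), only $H$ crosses $J$. So $\phi(J)$ is also the minimum of $|\partial S|$ over cuts across $J$.

\begin{proposition}\label{prop:flat}
There is a constant $\tau>0$ such that $w/L^{d-1}\to\tau$ in probability. For each $\epsilon>0$, a.a.s.\ every optimal set, or its complement in $H$, differs in at most $\epsilon n$ vertices from $H\cap\{x_i\le aL\}$ for some $i$ and some $a\in[v,1-v]$.
\end{proposition}

\begin{proof}
\emph{Surface tension.} An \emph{oriented cube} is a cube $Q$, in any position, together with a half-space $F$ whose boundary passes through the center of $Q$ parallel to a face. Coloring \emph{by $F$} means red in $F$ and blue outside. Let $\psi(Q)$ be the least number of edges inside $Q$ cut by a coloring of all vertices of $Q$ that agrees with $F$ within distance $1$ of the boundary of $Q$. In the Poisson model, $\EE\psi(Q)=\Psi(\ell)$ depends only on the side $\ell$ of $Q$.

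Fix $s>2$. Place $\lfloor\ell/s\rfloor^{d-1}$ cubes $Q_j$ of side $s$ along the middle section of $Q$. Color each optimally, and color everything else by $F$. An edge not contained in a single $Q_j$ has both ends colored by $F$. If it is cut, it crosses the middle section outside the $Q_j$ or within distance $1$ of their boundaries. Therefore
\begin{equation}\label{eq:sub}
\psi(Q)\le\sum_j\psi(Q_j)+\xi,\qquad \xi\ge0,\qquad \EE\xi\le C(\ell^{d-1}/s+s\ell^{d-2}).
\end{equation}
So $\limsup\Psi(\ell)/\ell^{d-1}\le\Psi(s)/s^{d-1}+C/s$, and the finite limit $\tau=\lim\Psi(\ell)/\ell^{d-1}$ exists. The law of large numbers in~\eqref{eq:sub} gives $\EE(\psi(Q)/\ell^{d-1}-\tau)_+\to0$. Since the means converge too, $\psi(Q)/\ell^{d-1}\to\tau$ in probability.

The same construction along the middle of a fixed slab gives $\phi(J)\le(\tau+o(1))L^{d-1}$ in probability. By the density bound, these conclusions hold for $G$, for fixed slabs and for cubes $LQ$ with $Q\subset(0,1)^d$ of side at most $1/2$. Taking a slab with $v<a<a'<1-v$, we get
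\begin{equation}\label{eq:upper}
w\le(\tau+o(1))L^{d-1}\quad\text{in probability.}
\end{equation}
Lemma~\ref{lem:isop} gives $w\ge cL^{d-1}$ a.a.s., so $\tau>0$.

\medskip
\emph{Passing to a limit shape.} Fix a countable dense family of oriented cubes in $(0,1)^d$ of side $\rho\le1/2$. For such a cube $Q$ and rational $\eta\in(0,1/4)$, a second moment estimate shows that a.a.s.
\begin{equation}\label{eq:rim}
\begin{gathered}
\text{at most $C\eta(\rho L)^{d-1}$ edges cross the middle section of $LQ$}\\
\text{within distance $2\eta\rho L$ of its rim.}
\end{gathered}
\end{equation}
Put all the graphs on one probability space. Every subsequence has a further subsequence along which the statements obtained so far hold almost surely. These are Lemma~\ref{lem:good}, the convergence of $v_n$, \eqref{eq:equi} for rational boxes, \eqref{eq:upper}, and, for the cubes of the family, \eqref{eq:rim} and the convergence of $\psi$. Fix such an outcome and any optimal sets $S_n$. It suffices to prove both assertions along a further subsequence.

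The sets $E_n=E(S_n)/L$ have bounded perimeter by Lemma~\ref{lem:coarse}(b). By compactness~\cite{AFP}, we may assume that they converge in $L^1$ to a set $E$ of finite perimeter. For any polyhedra $F$ and $Q$,
\begin{equation}\label{eq:count}
\limsup\frac1n\bigl|(S_n\triangle(H\cap LF))\cap LQ\bigr|\le C\,|(E\triangle F)\cap Q| .
\end{equation}
To see this, discard the tiles within distance $Ct$ of a cut endpoint, and those meeting the boundary of $LE_n$, $LF$ or $LQ$. They hold $O(t^dL^{d-1})=o(n)$ vertices. By Lemma~\ref{lem:coarse}(a), every remaining vertex counted on the left lies in a tile contained in $L((E_n\triangle F)\cap Q)$. Now apply (G2).

Approximating $E$ by finite unions of rational boxes in~\eqref{eq:count}, and using~\eqref{eq:equi}, we find $|S_n|/|H|\to|E|$. Hence $v\le|E|\le1-v$.

\medskip
\emph{Lower bound.} Fix $\eta$. By De Giorgi's structure theorem and the Vitali--Morse covering theorem~\cite{AFP}, there are finitely many disjoint closed oriented cubes $(Q_k,F_k)$, of sides $\rho_k\le1/2$, such that
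\[
\sum_k\rho_k^{d-1}>\Per(E)-\eta,\qquad |(E\triangle F_k)\cap Q_k|<\eta^4\rho_k^d .
\]
After a small perturbation they belong to our family. Take one of them, drop the index, and put $\ell=\rho L$.

Color $S_n$ red and $H\setminus S_n$ blue. Give each other component the color that $LF$ assigns to one of its vertices. This cuts no new edges, and by (G3) it disagrees with $LF$ on only $o(n)$ vertices outside $H$. Let $\Delta$ be the set of vertices of $LQ$ whose color disagrees with $LF$. By~\eqref{eq:count}, $|\Delta|\le C\eta^4\ell^d$. By Cauchy--Schwarz and (G2), the degrees in $\Delta$ sum to at most $C\eta^2\ell^d$.

For $2\le j\le\eta\ell$, let $Q^j$ be the cube obtained by moving every face of $LQ$ inward by $j$. An edge leaves at most two of these cubes. So for some $j$, at most $C\eta\ell^{d-1}$ edges leave $Q^j$ from a vertex of $\Delta$. Recolor everything outside this $Q^j$ by $LF$. The result is admissible for $\psi(LQ)$. Each of its cut edges belongs to $\partial S_n$, or leaves $Q^j$ from $\Delta$, or is counted in~\eqref{eq:rim}. Thus, for large $n$, at least $(\tau-C\eta)\ell^{d-1}$ edges of $\partial S_n$ lie in $LQ$.

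Summing over the cubes and letting $\eta\to0$ gives
\[
\tau\Per(E)\le\liminf w/L^{d-1}\le\limsup w/L^{d-1}\le\tau .
\]
So $\Per(E)\le1$. By~\eqref{eq:iso}, $E$ is flat and $\Per(E)=1$. The first assertion follows, and the second follows from~\eqref{eq:count} with $F=E$.
\end{proof}

\section{Solution Cluster Structure}\label{sec:cluster}

Proposition~\ref{prop:flat} allows an optimal set to have long thin fingers or distant droplets. It also allows the balance constraint to be tight. We now exclude these possibilities.

\subsection{Confining a cut to a slab}

The following is a discrete form of the truncation argument of geometric measure theory~\cite{Maggi}. It involves no error term and makes no use of feasibility.

\begin{lemma}\label{lem:trunc}
For every $\gamma\in(0,v)$ there is $\epsilon>0$ with the following property. Suppose $a\in[v,1-v]$, and $S\subseteq H$ differs from $H\cap\{x_i\le aL\}$ in at most $\epsilon n$ vertices. Then either $S$ is a cut across $J_i(a-\gamma,a+\gamma)$, or some cut $S'$ across this slab has $|\partial S'|<|\partial S|$.
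\end{lemma}

\begin{proof}
For integers $j\ge0$, let $U_j=S\cap\{x_i>aL+j\}$ and $m_j=\vol U_j$. By Cauchy--Schwarz and (G2), $m_0\le C\sqrt\epsilon\,n$, which is less than $\frac12\vol H$ for small $\epsilon$.

Let $e_j$ be the number of edges between $U_j$ and $S\setminus U_j$. Each has an end in $U_j\setminus U_{j+1}$, so $e_j\le m_j-m_{j+1}$. Also
\[
|\partial(S\setminus U_j)|-|\partial S|=2e_j-|\partial U_j| .
\]
Suppose that for every $j\le\gamma L$, the set $U_j$ is nonempty and this difference is nonnegative. Then for all these $j$,
\[
m_j-m_{j+1}\ge\tfrac12|\partial U_j|>0 .
\]
While $m_j\ge\sqrt L$, Lemma~\ref{lem:isop} gives $m_j^{1/d}-m_{j+1}^{1/d}\ge c$. After that, $m_j$ falls by at least $1$ per step. So $m_j$ reaches $0$ within $C\epsilon^{1/(2d)}L+\sqrt L+2$ steps. For small $\epsilon$ this is less than $\gamma L$, a contradiction.

Hence for some $j\le\gamma L$, either $U_j$ is empty or its removal strictly lowers the cut. Remove it. Then apply the same argument to the sets $(H\setminus S)\cap\{x_i\le aL-j\}$, adding one of them to $S$.
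\end{proof}

\subsection{The competition between slabs}

Let $N$ be a large fixed integer and put $\delta=(1-2v)/N$, where $\delta<v/4$. Constants will not depend on $\delta$. Define
\[
a_k=v+k\delta,\qquad J_{i,k}=J_i(a_k-\delta,a_k+\delta)\qquad(1\le i\le d,\ 0\le k\le N).
\]
Two of these slabs are \emph{far} if their directions differ or their indices $k$ differ by at least $3$. Let $\phi_*$ be the least value of $\phi$ over these slabs. Call $J$ a \emph{winner} if $\phi(J)=\phi_*$.

\begin{lemma}\label{lem:ties}
With probability at least $1-C\delta^{1/4}-o(1)$, no two winners are far, and every winner has $4\le k\le N-4$.
\end{lemma}

\begin{proof}
We show that a tie can be broken by deleting any one of many points, and then bound the expected number of such points by a covariance. Influence estimates of this kind are familiar from first-passage percolation~\cite{NP}.

For $J=J_{i,k}$, let $T_J$ be the set of $x\in\Lambda$ within distance $1$ of $J$ such that $x_j\le vL/2$ for all $j\ne i$. Its volume is at most $C\delta L^d$. If $J'$ is far from $J$, then $\phi(J')$ does not depend on the points in $T_J$.

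We first claim that a.a.s., for every $J$,
\begin{equation}\label{eq:pivot}
\text{at least $c_1L^{d-1}$ points of $T_J$ each lower $\phi(J)$ when deleted,}
\end{equation}
where $c_1>0$ does not depend on $\delta$. Let $S$ be a minimum cut across $J$. Its cut endpoints lie within distance $1$ of $J$, and deleting any one of them lowers $\phi(J)$. Consider the two regions of $\Lambda$ at distance more than $Ct$ from $J$. By Lemma~\ref{lem:coarse}(b), $E(S)$ has no boundary in either. Both meet $H$, by~\eqref{eq:equi}. So by Lemma~\ref{lem:coarse}(a), $E(S)$ contains one region and misses the other. For the column $R=\{x: x_j<vL/4\text{ for all }j\ne i\}$, this gives $\Per(E(S);R)\ge(vL/4)^{d-1}$. By Lemma~\ref{lem:coarse}(b) again, at least $c_1L^{d-1}$ cut endpoints lie within distance $t$ of $R$. They lie in $T_J$, which proves~\eqref{eq:pivot}.

Now work in the Poisson model, with point set $\cal P$. Let $\phi'(J)$ be the minimum of $\phi(J')$ over the slabs $J'$ far from $J$. Define the events
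\[
A_J=\{\phi(J)<\phi'(J)\},\qquad D_J=\{\phi(J)=\phi'(J)\text{ and \eqref{eq:pivot} holds for }J\}.
\]
Let $Y=|{\cal P}\cap T_J|$. The Mecke formula gives $\EE\sum_{x\in{\cal P}\cap T_J}1_{A_J}({\cal P}\setminus\{x\})=\EE Y\cdot\PP(A_J)$. Therefore
\begin{equation}\label{eq:mecke}
\EE\sum_{x\in{\cal P}\cap T_J}\bigl[1_{A_J}({\cal P}\setminus\{x\})-1_{A_J}({\cal P})\bigr]=\EE\bigl[(\EE Y-Y)1_{A_J}\bigr].
\end{equation}
Deleting a point of $T_J$ leaves $\phi'(J)$ unchanged and cannot raise $\phi(J)$. So every term on the left is nonnegative, and on $D_J$ at least $c_1L^{d-1}$ terms equal $1$. Bounding the right side by H\"older's inequality and the fourth moment of a Poisson variable, we obtain
\[
c_1L^{d-1}\,\PP(D_J)\le\|Y-\EE Y\|_4\,\PP(A_J)^{3/4}\le C\delta^{1/2}L^{d/2}\,\PP(A_J)^{3/4}.
\]
The events $A_J$ and $A_{J'}$ are disjoint when $J$ and $J'$ are far, so $\sum_J\PP(A_J)\le3$. There are at most $C/\delta$ slabs, so $\sum_J\PP(A_J)^{3/4}\le C\delta^{-1/4}$. Since $d\ge2$,
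\[
\sum_J\PP(D_J)\le C\delta^{1/4}L^{1-d/2}\le C\delta^{1/4}.
\]
No event $D_J$ depends on the points in the corner $[0,vL/2]^d$. By the density bound, the last estimate holds for $G$ as well. If two far slabs both win and~\eqref{eq:pivot} holds, then some $D_J$ occurs. This proves the first assertion.

For the second, fix $i$ and $k$. There are at least $\lfloor N/3\rfloor$ slabs $J_{i,k'}$ with $k'\equiv k\pmod3$, and they are pairwise far. Their $1$-neighborhoods in $\Lambda$ are disjoint translates of one another, so their values of $\phi$ are exchangeable. Thus $J_{i,k}$ has strictly the smallest value among them with probability at most $1/\lfloor N/3\rfloor\le C\delta$. This must happen if $J_{i,k}$ wins and no two winners are far. Sum over the $8d$ slabs with $k\le3$ or $k\ge N-3$.
\end{proof}

\begin{proposition}\label{prop:main}
With probability at least $1-C\delta^{1/4}-o(1)$, there is a slab
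\[
J^*=J_i(a_k-3\delta,\ a_k+3\delta),\qquad 4\le k\le N-4,
\]
such that the optimal sets are exactly the minimum cuts across $J^*$ and their complements in $H$.
\end{proposition}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:ties}. Take a winner $J_{i,k}$ and define $J^*$ as in the statement. Then $J^*$ contains every winner. Since $a_k-3\delta\ge v+\delta$ and $a_k+3\delta\le1-v-\delta$, a.a.s.\ every cut across $J^*$ is feasible. In particular $w\le\phi_*$.

Let $S$ be optimal. Apply Proposition~\ref{prop:flat} with the $\epsilon$ that Lemma~\ref{lem:trunc} provides for $\gamma=\delta/2$, replacing $S$ by its complement if necessary. Every $a\in[v,1-v]$ is within $\delta/2$ of a grid point $a_{k'}$. So there is a slab $J$ in our family and a cut $S'$ across $J$ with
\[
w=|\partial S|\ge|\partial S'|\ge\phi(J)\ge\phi_*\ge w ,
\]
where the first inequality is strict unless $S'=S$. Hence $S'=S$ and $J$ is a winner, so $S$ is a cut across $J^*$.

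Thus the cuts across $J^*$ are all feasible and, up to complementation, include every optimal set. The proposition follows.
\end{proof}

\subsection{Consequences for solution structure}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Part (i) follows from Proposition~\ref{prop:main}, since $\delta$ can be taken arbitrarily small.

For (ii), let $W$ be the set of vertices outside $H$, and let $h\le Ct^d$ be the largest size of a component in $W$. An optimal bisection cuts no edge of $W$. Up to exchanging its parts, it is therefore a pair $(S,P)$, where $S$ is a minimum cut across $J^*$ and $P$ is a union of components of $W$ with $|P|=n/2-|S|$. Every such pair is optimal.

Any union $P$ of components can be \emph{adjusted} to any integer size $p\in[0,|W|]$ by moving at most $\bigl||P|-p\bigr|+2h$ vertices. Indeed, after passing to complements in $W$ if necessary, we may reserve $h$ monomers outside $P$. Remove components from $P$ until $|P|\le p$. Then add unreserved components as long as $p-|P|>h$; one is always available, because $p\le|W|$. Finish with reserved monomers.

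Let $(S,P)$ and $(S',P')$ be optimal. By~\eqref{eq:equi}, a.a.s.\ $|S\triangle S'|\le|H\cap J^*|\le6\delta n$. Adjust $P$ to a set $P''$ of size $p=|P'|$. The step from $(S,P)$ to $(S',P'')$ moves at most $12\delta n+2h$ vertices.

Now transform $P''$ into $P'$ one component at a time. Add a missing component when the current size is at most $p$, and remove a surplus one otherwise. The size stays within $h$ of $p$. Adjusting each intermediate set to size $p$ gives a chain of optimal bisections whose steps move at most $7h$ vertices. For $\delta<\epsilon/13$ and large $n$, every step moves at most $\epsilon n$ vertices. Letting $\delta\to0$ shows that (ii) holds a.a.s.
\end{proof}

\section{Finding the Optimum}\label{sec:alg}

Given the positions of the points, one could now compute a flow across each slab. The following algorithm does without them. Let $K=\lceil\sqrt{\log n}\,\rceil$.

\begin{enumerate}
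\item Find the largest component $H$. Choose centers $y_1,\dots,y_K\in H$, each as far as possible in graph distance from the earlier ones~\cite{Gon}. Assign every vertex of $H$ to a nearest center, forming $K$ \emph{cells}.
\item Consider each way of labeling the cells \emph{source}, \emph{sink} or \emph{free}, with at least one source and one sink. Compute a set $S\subseteq H$ minimizing $|\partial S|$ among those that contain the source cells and avoid the sink cells.
\item Among the computed sets that are feasible, return one with the smallest cut. For bisection, complete it with the other components as in Section~\ref{sec:width}. If this is impossible, report failure.
\end{enumerate}

\begin{proof}[Proof of Theorems~\ref{thm:alg} and~\ref{thm:bal}]
By (G2), the graph has $O(n)$ edges. Step 1 needs $O(K)$ breadth-first searches. Step 2 needs at most $3^K=n^{o(1)}$ maximum flows. An exact maximum flow in a network with $m$ edges and polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$~\cite{Brand}, building on~\cite{Chen}. So the total time is $n^{1+o(1)}$.

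We next show that the cells have diameter $o(L)$. Suppose that some vertex is at graph distance at least $\eta L$ from all centers, for a fixed $\eta>0$. Then the centers are pairwise at least $\eta L$ apart, and the graph balls of radius $\eta L/3$ around them are disjoint. All but at most one of these balls have degree sum at most $\frac12\vol H$.

Take such a ball. Let $B_j$ be the concentric ball of radius $j$, and put $m_j=\vol B_j$. Then $m_j\ge j$ and $m_{j+1}-m_j\ge|\partial B_j|$. For $\sqrt L\le j\le\eta L/3$, Lemma~\ref{lem:isop} gives $m_{j+1}^{1/d}\ge m_j^{1/d}+c$. So the ball has degree sum at least $c(\eta L)^d$. As $\vol H\le Cn$, we get $K\le1+C\eta^{-d}$, which is false for large $n$. Since Euclidean distance is at most graph distance, the cells have diameter $o(L)$.

Fix $\delta$, and let $J^*=J_i(a,a')$ be the slab of Proposition~\ref{prop:main}. One of the labelings in Step 2 has as sources the cells contained in $\{x_i\le aL\}$, and as sinks the cells contained in $\{x_i>a'L\}$. A minimum cut across $J^*$ respects this labeling, so the computed set $S$ has $|\partial S|\le w$.

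Because the cells have diameter $o(L)$, the set $S$ is a cut across $J_i(a-\delta/2,a'+\delta/2)$. Here $a-\delta/2>v$ and $a'+\delta/2<1-v$, so a.a.s.\ $S$ is feasible. The algorithm therefore returns an optimal solution with probability at least $1-C\delta^{1/4}-o(1)$. It does not depend on $\delta$, so it succeeds a.a.s.
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

The picture proposed in~\cite{PIGSB} for Erd\H{o}s--R\'enyi graphs has an easy, replica symmetric phase just above the onset of positive width, followed by replica symmetry breaking at larger degree. In the geometric ensemble, every sufficiently large constant degree is easy and replica symmetric. The same ingredient, a reservoir of small components, matters in both. Here it removes the constraint on the magnetization altogether: the optimal interface is a ground state of a ferromagnet with fixed boundary spins and no external field.

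When $\theta<1/2$, packing whole components a.a.s.\ gives a bisection of width zero. So in each dimension, only a bounded interval of constant mean degrees lies outside both this observation and our theorems. There the continuum minimizers can be curved (in the plane they are quarter discs), the volume constraint can bind, and our method does not apply. Nor does it apply to exact bisection above the connectivity threshold, where there are no small components. We do not know whether exact bisection is polynomial in either regime when $d\ge3$.

Finally, our results are asymptotic. The window available to the interface has relative width $(1-\theta)/\theta$, which shrinks rapidly as $\alpha$ grows, and Proposition~\ref{prop:flat} comes with no rate. A quantitative bound on the roughness of the interface would show how large $n$ must be, and how fast $\alpha$ may grow with $n$.

\begin{thebibliography}{99}

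\bibitem{AFM} E.~Acerbi, N.~Fusco and M.~Morini. Minimality via second variation for a nonlocal isoperimetric problem. \emph{Comm. Math. Phys.} 322, 2013.

\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{AL} R.~Andersen and K.~Lang. An algorithm for improving graph partitions. In \emph{Proc. SODA}, 2008.

\bibitem{BLPR} M.~Biskup, O.~Louidor, E.~B. Procaccia and R.~Rosenthal. Isoperimetry in two-dimensional percolation. \emph{Comm. Pure Appl. Math.} 68, 2015.

\bibitem{Brand} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{Proc. FOCS}, 2023.

\bibitem{BCLS} T.~N. Bui, S.~Chaudhuri, F.~T. Leighton and M.~Sipser. Graph bisection algorithms with good average case behavior. \emph{Combinatorica} 7, 1987.

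\bibitem{Cerf} R.~Cerf. \emph{The Wulff Crystal in Ising and Percolation Models}. Lecture Notes in Math. 1878, Springer, 2006.

\bibitem{Chen} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{Proc. FOCS}, 2022.

\bibitem{DM} J.~D\'iaz and G.~B. Mertzios. Minimum bisection is NP-hard on unit disk graphs. \emph{Inform. and Comput.} 256, 2017.

\bibitem{DPPS} J.~D\'iaz, M.~D. Penrose, J.~Petit and M.~Serna. Approximating layout problems on random geometric graphs. \emph{J. Algorithms} 39, 2001.

\bibitem{FM} U.~Feige and M.~Mahdian. Finding small balanced separators. In \emph{Proc. STOC}, 2006.

\bibitem{Gold} J.~Gold. Isoperimetry in supercritical bond percolation in dimensions three and higher. arXiv:1602.05598.

\bibitem{Gon} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.} 38, 1985.

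\bibitem{HHM} H.~Howards, M.~Hutchings and F.~Morgan. The isoperimetric problem on surfaces. \emph{Amer. Math. Monthly} 106, 1999.

\bibitem{JAMS} D.~S. Johnson, C.~R. Aragon, L.~A. McGeoch and C.~Schevon. Optimization by simulated annealing: an experimental evaluation; Part I, graph partitioning. \emph{Oper. Res.} 37, 1989.

\bibitem{Kesten} H.~Kesten. Surfaces with minimal random weights and maximal flows: a higher dimensional version of first-passage percolation. \emph{Illinois J. Math.} 31, 1987.

\bibitem{KMM} M.~Kiwi, C.~Martinez and D.~Mitsche. Mixing time and isoperimetry in random geometric graphs. arXiv:2510.19951.

\bibitem{Maggi} F.~Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.

\bibitem{MP} T.~M\"uller and M.~D. Penrose. Optimal Cheeger cuts and bisections of random geometric graphs. \emph{Ann. Appl. Probab.} 30, 2020.

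\bibitem{NP} C.~M. Newman and M.~S.~T. Piza. Divergence of shape fluctuations in two dimensions. \emph{Ann. Probab.} 23, 1995.

\bibitem{PS} C.~H. Papadimitriou and M.~Sideri. The bisection width of grid graphs. \emph{Math. Systems Theory} 29, 1996.

\bibitem{Pen00} M.~D. Penrose. Vertex ordering and partitioning problems for random spatial graphs. \emph{Ann. Appl. Probab.} 10, 2000.

\bibitem{Pen} M.~D. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem{PP} M.~D. Penrose and A.~Pisztora. Large deviations for discrete and continuous percolation. \emph{Adv. in Appl. Probab.} 28, 1996.

\bibitem{PIGSB} A.~G. Percus, G.~Istrate, B.~Gon\c{c}alves, R.~Z. Sumi and S.~Boettcher. The peculiar phase structure of random graph bisection. \emph{J. Math. Phys.} 49, 2008. arXiv:0808.1549.

\bibitem{Pete} G.~Pete. A note on percolation on $\mathbb Z^d$: isoperimetric profile via exponential cluster repulsion. \emph{Electron. Commun. Probab.} 13, 2008.

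\bibitem{Timar} \'A.~Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.} 141, 2013.

\end{thebibliography}
\end{document}
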